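\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{sass}{Standing Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sO}{\mathcal{O}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rd}{\mathrm{d}}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{General Equilibrium under Transaction Costs with Recursive Preferences and Small Fundamental Risk}
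\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Portfolio choice under proportional transaction costs is normally studied at given prices. Whether such costs, combined with recursive preferences, can move risk premia and interest rates is a question about equilibrium, in which prices, volatilities and the no-transaction region must be found together.

We prove that a Radner equilibrium exists in an infinite-horizon exchange economy with two Epstein--Zin investors and any number of liquid and illiquid securities. Dividends may have stochastic growth rates and volatilities, the market may be incomplete, and fees are refunded as lump sums. We assume that fundamentals have small volatility, of order $h$, and drift of order $h^2$. Spreads may be any bounded multiple of $h^2$, the size of the risk premia. We also assume that the covariance matrix of the illiquid dividends, after hedging with the liquid ones, is diagonally dominant up to scaling, and that each investor's risk aversion and inverse elasticity of substitution lie on the same side of one.

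We then identify this equilibrium to leading order in $h$. The no-transaction region is a parallelepiped whose widths are linear in the spreads, and portfolios follow an explicit reflected diffusion. The costs act on risk premia and on the interest rate at the same order as risk itself. If the elasticity of intertemporal substitution is common, they lower the interest rate, and they raise the aggregate propensity to consume if this elasticity exceeds one and lower it otherwise.
\end{abstract}

\section{Introduction}

Merton's investment-consumption problem~\cite{Merton} has been modified in two influential ways. Magill and Constantinides~\cite{MC} and Davis and Norman~\cite{DN} added proportional transaction costs, under which the investor trades only at the boundary of a no-transaction region. Epstein and Zin~\cite{EZ} and Duffie and Epstein~\cite{DE} replaced additive utility by recursive utility, which has separate parameters for risk and for time. Herdegen, Hobson and Tse~\cite{HHT} combine the two and solve the resulting problem for one Black--Scholes stock. Their solution is built on shadow wealth, and they find that costs raise consumption when the elasticity of intertemporal substitution (EIS) is above one. Their reduction to an ordinary differential equation depends on constant coefficients, and they leave the case of several risky assets open.

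One of the motivations given in~\cite{HHT} is the equity premium puzzle~\cite{MP}. That puzzle concerns equilibrium prices. To learn what transaction costs and recursive preferences contribute to it, the prices which~\cite{HHT} takes as given must be made to clear the market. At given prices, Constantinides~\cite{Con} found that investors need very little compensation for the costs. Equilibrium models with wealth effects have mostly been studied numerically and in discrete time, for instance by Heaton and Lucas~\cite{HL} and Buss and Dumas~\cite{BD}. The economy closest to ours is that of Buss, Uppal and Vilkov~\cite{BUV}, who compute discrete-time equilibria for Epstein--Zin investors with a liquid and an illiquid stock.

In continuous time the existence of an equilibrium is already difficult. Vayanos~\cite{Vay}, Lo et al~\cite{LMW} and Weston~\cite{Wes} study models in which either prices or trading volume are deterministic. Herdegen, Muhle-Karbe and Possama\"i~\cite{HMP} prove existence with endogenous volatility for two mean-variance investors with similar risk aversions and quadratic costs. Muhle-Karbe et al~\cite{MSY} treat several stocks, again with quadratic costs. For proportional costs, Gonon et al~\cite{GMS} solve a model with one stock whose volatility is exogenous. They describe well-posedness with endogenous volatility and non-quadratic costs as an open problem. The investors in these continuous-time models have exponential or mean-variance preferences, so wealth does not affect their demand for risk.

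We study two Epstein--Zin investors in an exchange economy with many securities, whose dividends are driven by a multidimensional diffusion. The small parameter $h$ is the volatility of the fundamentals. Our contributions are the following.
\begin{enumerate}
\item We prove that an exact Radner equilibrium exists (Theorem~\ref{thm:main}). The interest rate, the prices and their volatilities are endogenous. The number of securities is arbitrary, the market may be incomplete, and the investors' risk aversions and elasticities need not be close. We require that $h$ is below a threshold, that spreads are at most a fixed multiple of $h^2$, that fees are refunded as lump sums, and that Standing Assumptions~\ref{sa:pref}--\ref{sa:dom} hold. The last of these limits the residual correlation among the illiquid securities. It is void if only one security is illiquid.
\item We describe the equilibrium up to explicit powers of $h$ (Theorem~\ref{thm:asym}). Although the spreads are small, this is not the classical small-cost regime of~\cite{JS}, where the no-transaction region has width of the order of the cube root of the spread. Here the spreads are comparable to the risk premia. The region does not shrink as $h\to0$, and its widths are linear in the spreads.
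\item We obtain a consumption-based capital asset pricing model (CAPM) with a liquidity premium, and we find the effect of the costs on the interest rate and on consumption (Corollary~\ref{cor:capm}). These effects are of the same order as the frictionless risk premium. For a common EIS, the sign rule for consumption in~\cite{HHT} survives in equilibrium at leading order.
\end{enumerate}

There is no reduction to one dimension here. We write the equilibrium as a forward-backward system with singular controls, in coordinates which stay regular when either investor becomes poor. We solve it by an iteration in which each step needs only scalar singular control problems. This step is the splitting method of Lions and Mercier~\cite{LM}, applied to first-order conditions of the type used by Bank and Riedel~\cite{BR}. Solving weakly coupled forward-backward systems by contraction goes back to Pardoux and Tang~\cite{PT}, and bounding volatilities through a Lipschitz decoupling field is also standard~\cite{Del}. Smallness conditions are common in the theory of incomplete-market equilibria, see for example~\cite{KXZ}. The main new estimate is a bound on the distance between the equilibrium portfolio and a myopic one, uniform over all paths and all times. It controls leverage, and it also yields the asymptotics.

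Section~\ref{sec:ez} recalls Epstein--Zin utility and Section~\ref{sec:economy} defines the economy. Section~\ref{sec:heur} derives the equilibrium equations and Section~\ref{sec:rig} states the existence results. Sections~\ref{sec:small} and~\ref{sec:comp} contain the asymptotics and their economic consequences. The proofs are in the appendices.

\section{Epstein--Zin stochastic differential utility}
\label{sec:ez}

We work with the augmented filtration of a multidimensional Brownian motion $B$ and write $\E_t=\E[\,\cdot\,|\cF_t]$. An investor has risk aversion $R$, elasticity of intertemporal complementarity $S=1/\mathrm{EIS}$ and discount rate $\delta>0$. Put $\theta=\frac{1-R}{1-S}$ and $\rho=1-\frac1\theta$. A utility process for a nonnegative progressive consumption stream $C$ is a solution of
\begin{equation}\label{eq:sdu}
V_t=\E_t\int_t^\infty g_{\rm EZ}(s,C_s,V_s)\dd s,\qquad g_{\rm EZ}(t,c,v)=e^{-\delta t}\frac{c^{1-S}}{1-S}\big((1-R)v\big)^\rho .
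\end{equation}
Our two investors have parameters $(R_i,S_i,\delta)$, $i=1,2$. As in~\cite{HHT} we impose the following condition.

\begin{sass}\label{sa:pref}
$R_i,S_i\in(0,\infty)\setminus\{1\}$ and $\theta_i>0$.
\end{sass}

We use the conventions of~\cite[Section 2]{HHT}. If $\theta\le1$, every stream has a unique generalised utility process $V^C$, which solves~\eqref{eq:sdu} but may be infinite~\cite[Theorem 6.9]{HHJ2}. If in addition $R<1$, then $V^C$ is the minimal supersolution~\cite[Theorem 6.5]{HHJ2}. In particular, $V^C\le\bar V$ whenever $\bar V$ is continuous and positive and $\bar V+\int_0^\cdot g_{\rm EZ}(s,C_s,\bar V_s)\dd s$ is a supermartingale.

If $\theta>1$, we optimise over streams which have a unique \emph{proper} solution $V^C$~\cite{HHJ3}. A solution is proper if $(1-R)V_t>0$ wherever $\E_t\int_t^\infty e^{-\delta\theta s}C_s^{1-R}\dd s>0$. For every $\theta>0$, if $R>1$ and $V_0^C$ is finite, then $V^C$ is strictly negative.

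\section{The economy}
\label{sec:economy}

There is a bank account in zero net supply, with interest rate $r$, and there are finitely many securities. Security $j$ has supply $\nu_j\ge0$, not all zero, and pays dividends at the rate $D_j>0$. For a factor process $F$ with values in a Euclidean space and a parameter $h\in(0,1]$,
\begin{equation}\label{eq:div}
\frac{\rd D_j}{D_j}=h^2\mu_j(F)\dd t+h\sigma_j(F)\cdot\rd B,\qquad \rd F=h^2\mu_F(F)\dd t+h\sigma_F(F)\dd B .
\end{equation}
Aggregate output is $D=\sum_j\nu_jD_j$. Put $w_j=\nu_jD_j/D$, $\mu_D=\sum_jw_j\mu_j$, $\sigma_D=\sum_jw_j\sigma_j$ and $\Sigma_{jj'}=\sigma_j\cdot\sigma_{j'}$.

\begin{sass}\label{sa:coef}
The coefficients $\mu_j,\sigma_j,\mu_F,\sigma_F$ are bounded and Lipschitz, $\Sigma$ is uniformly positive definite, and $w$ is a Lipschitz function of $F$.
\end{sass}

The condition on $w$ holds if the log-dividends are included among the coordinates of $F$. Thus a Lucas orchard of geometric Brownian dividends~\cite{Martin} is covered. The dimension of $B$ may exceed the number of securities.

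The securities are divided into a liquid set $\cL$ and an illiquid set $\cI$, either of which may be empty. Security $j$ is quoted at a positive It\^o process $Y_j$. If $j\in\cI$, it is bought at $\gamma_jY_j$ and sold at $Y_j/\gamma_j$, where
\[
\gamma_j=\exp(h^2\epsilon_j/2),\qquad \epsilon_j>0 .
\]
The covariance of the illiquid dividends which remains after hedging with the liquid ones is
\[
\Sigma^\perp=\Sigma_{\cI\cI}-\Sigma_{\cI\cL}\Sigma_{\cL\cL}^{-1}\Sigma_{\cL\cI}.
\]

\begin{sass}\label{sa:dom}
There are constants $\kappa_j>0$ and $\varrho<1$ such that, for all $j\in\cI$ and all values of $F$,
$\sum_{j'\in\cI\setminus\{j\}}|\Sigma^\perp_{jj'}|\kappa_{j'}\le\varrho\,\Sigma^\perp_{jj}\kappa_j$.
\end{sass}

This is automatic for one illiquid security. It holds for two if $\Sigma$ is constant, with $\kappa_j=(\Sigma^\perp_{jj})^{-1/2}$. It holds for any number of them if their common risk factors are spanned by liquid securities, since $\Sigma^\perp$ is then diagonal. We write $|\pi|_\kappa=\max_j|\pi_j|/\kappa_j$ for $\pi\in\R^\cI$.

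Investor $i$ starts with no cash and with $\varphi_{ij}\ge0$ units of security $j$, where $\varphi_{1j}+\varphi_{2j}=\nu_j$ and neither endowment is zero. The fees are refunded through transfers, a device also used in~\cite{BD}. Investor $i$ takes the nondecreasing cumulative transfer $T_i$ as given, so it does not affect the marginal cost of trading.

A strategy is a pair $(\Phi,C)$ of progressive processes with $C\ge0$. For $j\in\cI$, the holding $\Phi_j=\varphi_{ij}+\Phi^\uparrow_j-\Phi^\downarrow_j$ is right-continuous and of finite variation, and it may jump at time zero. The value $X$ of cash and liquid securities starts from $X_{0-}=\sum_{j\in\cL}\varphi_{ij}Y_j(0)$ and satisfies
\begin{equation}\label{eq:budget}
\begin{split}
\rd X={}&(rX-C)\dd t+\sum_{j\in\cL}\Phi_j\big(\rd Y_j+(D_j-rY_j)\dd t\big)\\
&+\sum_{j\in\cI}\big(\Phi_jD_j\dd t-\gamma_jY_j\dd\Phi_j^\uparrow+\gamma_j^{-1}Y_j\dd\Phi_j^\downarrow\big)+\rd T_i .
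\end{split}
\end{equation}
The strategy is \emph{admissible} if these integrals exist and $X+\sum_{j\in\cI}Y_j(\Phi_j^+/\gamma_j-\gamma_j\Phi_j^-)\ge0$ at all times.

\begin{defn}
A \emph{Radner equilibrium} consists of $(r,Y,T_1,T_2)$ and admissible strategies $(\Phi_i,C_i)$ with the following properties.
\begin{enumerate}[(a)]
\item $(\Phi_i,C_i)$ maximises investor $i$'s utility $V_0^C$ over admissible strategies.
\item $\Phi_{1j}+\Phi_{2j}=\nu_j$ for all $j$, $C_1+C_2=D$, and the two cash positions sum to zero.
\item $\rd T_i=\sum_{j\in\cI}Y_j\big((\gamma_j-1)\dd\Phi_{ij}^\uparrow+(1-\gamma_j^{-1})\dd\Phi_{ij}^\downarrow\big)$.
\end{enumerate}
\end{defn}

\section{Equilibrium with friction: notation and heuristics}
\label{sec:heur}

We write $[c_i]=c_1-c_2$. In $\pm$ and $\mp$, the upper sign refers to investor 1.

\subsection{State variables and solution ansatz}

Let $P_i$ be investor $i$'s wealth at quoted prices, and let $p_{ij}=\Phi_{ij}Y_j/P_i$ be the fractions of wealth. The state variables are $F$, the wealth share $\omega=P_1/(P_1+P_2)$, and the portfolio gaps $\pi_j=[p_{ij}]$. Put $\omega_1=\omega$, $\omega_2=1-\omega$ and $z=(F,\omega)$.

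Each investor has shadow prices $\tilde Y_{ij}$ and a shadow wealth $W_i$, which includes the value of future transfers. Following~\cite{HHT}, we look for consumption and utility of the form
\begin{equation}\label{eq:ansatz}
C_i=n_iW_i,\qquad \hat V_i=e^{-\delta\theta_it}\,\frac{W_i^{1-R_i}}{1-R_i}\,n_i^{-\theta_iS_i}.
\end{equation}
The unknown processes $(k,a,x,y)$ are defined by
\begin{equation}\label{eq:unknowns}
Y_j=\delta^{-1}D_je^{a_j},\qquad \tilde Y_{ij}=e^{\pm k_j/2}Y_j,\qquad W_i=e^{x_i}P_i,\qquad n_i=\delta e^{(1-S_i)y_i},
\end{equation}
with $k_j\equiv0$ for $j\in\cL$. We write $\rd a_j=b^{a_j}\dd t+v^{a_j}\cdot\rd B$, and similarly for $k_j,x_i,y_i$. If the security markets clear, then
\[
p_{1j}=\bar w_j+\omega_2\pi_j,\qquad p_{2j}=\bar w_j-\omega_1\pi_j,\qquad\text{where }\ \bar w_j=\frac{w_je^{a_j}}{\sum_{j'}w_{j'}e^{a_{j'}}}.
\]

\subsection{First-order conditions and market clearing}

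The volatilities of $Y_j$, $\tilde Y_{ij}$, $P_i$ and $W_i$ are
\[
v_j=h\sigma_j+v^{a_j},\qquad \tilde v_{ij}=v_j\pm\tfrac12v^{k_j},\qquad v_i^P=\sum_jp_{ij}v_j,\qquad s_i=v_i^P+v^{x_i}.
\]
The volatility of $\hat V_i$ is $(1-R_i)u_i$, and the utility gradient~\cite{DS} has price of risk $\lambda_i$, where
\[
u_i=s_i-S_iv^{y_i},\qquad \lambda_i=s_i+(R_i-1)u_i .
\]
The dividend yields at quoted and at shadow prices are $d_j=\delta e^{-a_j}$ and $\tilde d_{ij}=d_je^{\mp k_j/2}$. The Euler equations require $\log\tilde Y_{ij}$ and $\log W_i$ to have the drifts
\[
\ell_{ij}=r+\lambda_i\cdot\tilde v_{ij}-\tilde d_{ij}-\tfrac12|\tilde v_{ij}|^2,\qquad \ell_i^W=r+\lambda_i\cdot s_i-n_i-\tfrac12|s_i|^2 .
\]
Since fees are refunded, $Y_j$ and $P_i$ then grow at the expected rates
\[
m_j=\tfrac12\big(\ell_{1j}+\ell_{2j}+|v_j|^2\big),\qquad m_i^P=r+\sum_jp_{ij}(m_j+d_j-r)-n_ie^{x_i}.
\]
Together with the utility equation~\eqref{eq:sdu}, this gives the backward equations
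\begin{equation}\label{eq:back}
\begin{aligned}
b^{k_j}&=[\ell_{ij}]\quad(j\in\cI), &\qquad b^{a_j}&=\tfrac12(\ell_{1j}+\ell_{2j})-h^2\big(\mu_j-\tfrac12|\sigma_j|^2\big),\\
b^{x_i}&=\ell_i^W-m_i^P+\tfrac12|v_i^P|^2, & S_ib^{y_i}&=\ell_i^W+\frac{n_i-\delta}{1-S_i}+\frac{1-R_i}{2}|u_i|^2 .
\end{aligned}
\end{equation}
With $v^P=\omega_1v_1^P+\omega_2v_2^P$, the forward equations are
\begin{align}
\rd\omega&=\omega_1\omega_2\big[(m_i^P-v^P\cdot v_i^P)\dd t+v_i^P\cdot\rd B\big],\label{eq:omega}\\
\rd\pi_j&=\Big[p_{ij}\big\{(m_j-m_i^P-v_i^P\cdot(v_j-v_i^P))\dd t+(v_j-v_i^P)\cdot\rd B\big\}\Big]+\rd L_j,\qquad j\in\cI.\label{eq:pi}
\end{align}
The finite variation process $L_j$, with $L_j(0-)=0$, records trade in security $j$. Shadow prices must lie in the spread, and trade may occur only at its ends:
\begin{equation}\label{eq:compl}
|k_j|\le h^2\epsilon_j,\qquad k_j\dd L_j=h^2\epsilon_j|\rd L_j|,\qquad j\in\cI .
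\end{equation}

It remains to specify the liquid holdings and the interest rate. For $j\in\cL$ we need $\ell_{1j}=\ell_{2j}$, that is,
\begin{equation}\label{eq:liquid}
v_j\cdot(\lambda_1-\lambda_2)=0,\qquad j\in\cL .
\end{equation}
This is a linear system for $(\pi_j)_{j\in\cL}$. The goods market clears if and only if
\[
G:=\log\sum_i\omega_ie^{x_i+(1-S_i)y_i}+\log\sum_jw_je^{a_j}
\]
vanishes, because $e^G=(C_1+C_2)/D$. Let $b^G$ be the drift of $G$ obtained from It\^o's formula and~\eqref{eq:div}, \eqref{eq:back}, \eqref{eq:omega}. We \emph{define} $r$ by the affine equation
\begin{equation}\label{eq:r}
b^G=\delta G .
\end{equation}
For a bounded solution this will force $G\equiv0$. The advantage of~\eqref{eq:r} over the constraint $G=0$ is that all the backward equations keep the same linear part.

\subsection{The no-transaction region}

From now on $\pi$ denotes the vector $(\pi_j)_{j\in\cI}$, unless stated otherwise. Set
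\[
\hat R=\omega_2R_1+\omega_1R_2,\qquad \pi_j^M=\frac{R_2-R_1}{\hat R}\,w_j,\qquad A(z)=\hat R\,\Sigma^\perp,\qquad \Delta(z,\pi)=A(z)(\pi-\pi^M).
\]
For small $h$ we have $\lambda_i\approx R_is_i$, and $h^2\Delta_j$ is approximately the difference between the risk premia which the two investors require on security $j$. Capitalising this difference at the rate $\delta$ suggests that $k_j\approx-h^2\Delta_j/\delta$. In view of~\eqref{eq:compl}, the no-transaction region should therefore be close to the parallelepiped
\[
\mathcal N(z)=\big\{\pi\in\R^\cI:\ |\Delta_j(z,\pi)|\le\delta\epsilon_j\text{ for all }j\in\cI\big\},
\]
whose centre is the frictionless gap $\pi^M$.

\section{Equilibrium with friction: rigorous statements}
\label{sec:rig}

Fix $\bar\epsilon>0$ and assume that $\epsilon_j\le\bar\epsilon$ for all $j\in\cI$. The constants $c$ and $h_0$ below depend only on $\bar\epsilon$, the preferences, and the data in Standing Assumptions~\ref{sa:coef} and~\ref{sa:dom}. The value of $c$ may change from line to line. Proofs are given in Appendix~\ref{app:rig}.

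\subsection{The forward-backward system}

Write $(k,a,x,y)=h^2U$, let $K=(k_j/h^2)_{j\in\cI}$ be the first block of $U$, and let $Z$ be the volatility of $U$. Put $\eta=\pi-L$ and $\zeta=(z,\eta)$.

\begin{lemma}\label{lem:structure}
There is a function $\Gamma(z,\pi)$, with first block $\Delta$, such that the following holds. For each $M$ there is $h_M>0$ such that, for $h\le h_M$, $\omega\in[0,1]$ and $|\pi|,|U|,|Z|\le M$, equations~\eqref{eq:liquid} and~\eqref{eq:r} determine $(\pi_j)_{j\in\cL}$ and $r$ uniquely. The equation for $F$ and \eqref{eq:back}--\eqref{eq:compl} then take the form
\begin{equation}\label{eq:system}
\begin{gathered}
\rd\zeta=h^2\alpha\dd t+h\beta\dd B,\qquad \pi=\eta+L,\qquad \rd U=\big(\delta U+\Gamma(z,\pi)+hf\big)\dd t+Z\dd B,\\
|K_j|\le\epsilon_j,\qquad K_j\dd L_j=\epsilon_j|\rd L_j|.
\end{gathered}
\end{equation}
On this set, $\alpha$, $\beta$, $f$, $\Gamma$, $(\pi_j)_{j\in\cL}$ and $(r-\delta)/h^2$ are bounded Lipschitz functions of $(z,\pi,U,Z)$, uniformly in $h\le h_M$.
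\end{lemma}

We compare the equilibrium with a myopic rule, which trades just enough to remain in $\mathcal N(z)$.

\begin{lemma}\label{lem:refl}
Let $\zeta=(z,\eta)$ be a continuous path with $\omega\in[0,1]$. There is a unique continuous path $\bar\pi=\cR(\zeta)=\eta+\bar L$ such that $\bar\pi_t\in\mathcal N(z_t)$, and $\bar L_j$ has locally finite variation, starts from $\bar L_j(0-)=0$, increases only when $\Delta_j(z,\bar\pi)=-\delta\epsilon_j$, and decreases only when $\Delta_j(z,\bar\pi)=\delta\epsilon_j$. Moreover, $|\bar\pi|_\kappa\le M_0$ for a constant $M_0$, and
\begin{equation}\label{eq:reflip}
\sup_{s\le t}|\cR(\zeta)_s-\cR(\zeta')_s|\le c\sup_{s\le t}|\zeta_s-\zeta'_s|,\qquad |\bar\pi_t-\bar\pi_s|\le c\sup_{s\le s'\le t}|\zeta_{s'}-\zeta_s| .
\end{equation}
\end{lemma}

The next result is the core of the paper.

\begin{prop}\label{prop:fbsde}
There are $h_0>0$ and $c$ such that, for $h\le h_0$, there is a function $\cU$, bounded by $c$ and $c$-Lipschitz, with the following property. For every initial state $(z_0,\pi_{0-})$ with $\omega(0)\in[0,1]$, the system~\eqref{eq:system} has a solution with $U_0=\cU(z_0,\pi_{0-})$ and, for all $t\ge0$,
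\[
U_t=\cU(z_t,\pi_t),\qquad |Z_t|\le ch,\qquad |\pi_t-\cR(\zeta)_t|\le ch^{2/3}.
\]
\end{prop}

\subsection{Verification argument}

We drop the index $i$ in the following statement.

\begin{prop}\label{prop:verif}
Let $r,s,u$ be bounded, let $n$ be bounded above and away from zero, and put $\lambda=s+(R-1)u$. Let $W$ and $\tilde Y_j$ be positive It\^o processes, and let $(\hat\Phi,\hat C)$ be an admissible strategy with $\hat C=nW$ and liquid wealth $\hat X$. Define $\hat V$ by~\eqref{eq:ansatz}. Suppose that:
\begin{enumerate}[(a)]
\item $\tilde Y_j=Y_j$ for $j\in\cL$. For $j\in\cI$, $Y_j/\gamma_j\le\tilde Y_j\le\gamma_jY_j$, and $\hat\Phi_j$ increases only when $\tilde Y_j=\gamma_jY_j$ and decreases only when $\tilde Y_j=Y_j/\gamma_j$.
\item For some progressive processes $\tilde v_j$,
\begin{gather*}
\rd\tilde Y_j=(r\tilde Y_j-D_j)\dd t+\tilde Y_j\tilde v_j\cdot(\rd B+\lambda\dd t),\\
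\frac{\rd W}{W}=(r-n)\dd t+s\cdot(\rd B+\lambda\dd t),\qquad \frac{\rd\hat V}{\hat V}=-\theta n\dd t+(1-R)u\cdot\rd B.
\end{gather*}
\item $(\hat X+\sum_{j\in\cI}\hat\Phi_j\tilde Y_j)/W$ is bounded.
\end{enumerate}
Then $V^{\hat C}=\hat V$, and $(\hat\Phi,\hat C)$ is optimal.
\end{prop}

\subsection{Existence of equilibrium}

\begin{thm}\label{thm:main}
Let Standing Assumptions~\ref{sa:pref}--\ref{sa:dom} hold. For every $\bar\epsilon>0$ there is $h_0>0$ such that a Radner equilibrium exists for all $h\le h_0$, all cost parameters $\epsilon_j\in(0,\bar\epsilon]$, all initial values of the fundamentals and all endowments as in Section~\ref{sec:economy}.

Its prices, consumption streams and utilities are given by~\eqref{eq:ansatz} and~\eqref{eq:unknowns} with $(k,a,x,y)=h^2\cU(F,\omega,\pi)$. The interest rate, the price volatilities and the fractions of wealth $p_{ij}$ are bounded.
\end{thm}

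\begin{rem}
(a) After a deterministic time change, the hypothesis says that the dynamics of the fundamentals are fixed and the discount rate $\delta/h^2$ is large.

(b) The threshold $h_0$ does not depend on the distribution of wealth. This is needed, because $\omega$ may come arbitrarily close to $0$ or $1$.

(c) The case $\cI=\emptyset$ gives a frictionless equilibrium of the possibly incomplete market. We use it as the benchmark below.
\end{rem}

\section{Small fundamental risk}
\label{sec:small}

Given $(z,\pi)$, extend $\pi$ to the liquid securities by requiring $(\Sigma(\pi-\pi^M))_j=0$ for $j\in\cL$. Define
\[
p_{1j}^0=w_j+\omega_2\pi_j,\qquad p_{2j}^0=w_j-\omega_1\pi_j,\qquad s_i^0=\sum_jp_{ij}^0\sigma_j .
\]
Let $r^0,g_1^0,g_2^0$ be the solution of the linear equations
\begin{equation}\label{eq:r0}
S_ig_i^0=r^0+\tfrac12(1+S_i)R_i|s_i^0|^2,\qquad \omega_1g_1^0+\omega_2g_2^0=\mu_D .
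\end{equation}
Let $(\omega^0,\pi^0)$ solve~\eqref{eq:omega} and~\eqref{eq:pi} with
\begin{equation}\label{eq:replace}
(p_{ij},\,m_j,\,v_j,\,m_i^P,\,v_i^P)\quad\text{replaced by}\quad(p_{ij}^0,\,h^2\mu_j,\,h\sigma_j,\,h^2g_i^0,\,hs_i^0),
\end{equation}
and with $L$ given by the reflection of Lemma~\ref{lem:refl}. We start it from the equilibrium values $(\omega(0),\pi_{0-})$. In the time variable $h^2t$, the equations for the reflected diffusion $(F,\omega^0,\pi^0)$ do not involve $h$.

\begin{thm}\label{thm:asym}
The equilibrium of Theorem~\ref{thm:main} has the following properties. The error terms are uniform in time, in the path and in $\epsilon_j\le\bar\epsilon$.
\begin{enumerate}[(a)]
\item For $j\in\cI$, $\Delta_j(z_t,\pi_t)=-\delta K_j(t)+\sO(h^{2/3})$. Hence $|\Delta_j|\le\delta\epsilon_j+ch^{2/3}$ at all times. Investor 1 buys security $j$ only when $|\Delta_j+\delta\epsilon_j|\le ch^{2/3}$, and sells it only when $|\Delta_j-\delta\epsilon_j|\le ch^{2/3}$.
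\item Let $e_j=m_j+d_j-r$ be the expected excess return on security $j$. Up to errors of order $h^{8/3}$,
\begin{align*}
r&=\delta+h^2r^0, & n_i&=\delta+h^2\,\frac{S_i-1}{S_i}\Big(r^0+\frac{R_i}2|s_i^0|^2\Big),\\
e_j&=\frac{h^2}2\,\sigma_j\cdot(R_1s_1^0+R_2s_2^0), & \frac{D_j}{Y_j}&=r+e_j-h^2\mu_j .
\end{align*}
\item For each $T$ there is $c_T$ such that $\E\sup_{t\le T/h^2}\big(|\omega-\omega^0|^2+|\pi-\pi^0|^2\big)\le c_Th^{4/3}$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:small}. The horizon in (c) is the one on which portfolios and wealth shares move by amounts of order one. To leading order, the shape of the no-transaction region depends on the risk aversions and on $\delta$, but not on $S_1$ or $S_2$.

\section{Comparative statics}
\label{sec:comp}

Let $\bar R=R_1R_2/\hat R$, the wealth-weighted harmonic mean of the risk aversions. Put $\Delta_j=0$ for $j\in\cL$, and define
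\[
\Pi=\omega_1\omega_2\,\Delta\cdot A^{-1}\Delta\ \ge0 .
\]
This measures the failure of risk sharing. It vanishes in the frictionless benchmark.

\begin{cor}\label{cor:capm}
In the equilibrium of Theorem~\ref{thm:main}, up to errors of order $h^{8/3}$,
\begin{equation}\label{eq:capm}
e_j=h^2\Big(\bar R\,\sigma_j\cdot\sigma_D+\frac{\omega_2R_1-\omega_1R_2}{2\hat R}\,\Delta_j\Big).
\end{equation}
If $S_1=S_2=S$, then to the same accuracy
\begin{align}
r&=\delta+h^2\Big(S\mu_D-\frac{1+S}2\big(\bar R|\sigma_D|^2+\Pi\big)\Big),\label{eq:rate}\\
\frac{C_1+C_2}{W_1+W_2}&=\delta+h^2(1-S)\Big(\frac12\big(\bar R|\sigma_D|^2+\Pi\big)-\mu_D\Big).\label{eq:cons}
\end{align}
\end{cor}

\begin{rem}
(a) Liquid securities obey the consumption CAPM to leading order. An illiquid security earns a liquidity premium, which can have either sign. When it is traded, $|\Delta_j|=\delta\epsilon_j+\sO(h^{2/3})$. The liquidity premium is then proportional to the spread, and of the same order as the risk premium.

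(b) Compare with the frictionless equilibrium at the same $(F,\omega)$, for a common $S$. At leading order the costs lower the interest rate by $\frac{1+S}2h^2\Pi$ and change the aggregate propensity to consume by $\frac{1-S}2h^2\Pi$. The latter is the equilibrium counterpart of the sign rule in~\cite[Section 8.3]{HHT}. With one illiquid security, at the times when it is traded,
\[
\Pi=\frac{\omega_1\omega_2\,\delta^2\epsilon^2}{\hat R\,\Sigma^\perp}+\sO(h^{2/3}).
\]
For large $\epsilon$ this exceeds the frictionless term $\bar R|\sigma_D|^2$.

(c) Between trades the shadow prices do not determine the quote. We chose their geometric mean, and~\eqref{eq:capm} depends on this choice for $j\in\cI$. Formulas~\eqref{eq:rate} and~\eqref{eq:cons} do not. A liquidity premium which is linear in a reflected portfolio imbalance also appears in the mean-variance model of~\cite{GMS}.
\end{rem}

\section{Concluding remarks}

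We have constructed equilibria for two investors with recursive preferences who trade many securities at proportional cost. When the spreads are comparable to the risk premia, the costs enter prices at leading order.

The result has clear limits. The threshold $h_0$ is not explicit, and we do not claim that it covers any particular calibration. We do not treat spreads of order one or prove uniqueness among all equilibria. Diagonal dominance is used to bound leverage, and we do not know whether it is necessary. With three or more investors the direction of trade depends on the wealth shares, and our estimates are no longer uniform as these shares approach zero.

\appendix

\section{Proofs for the equilibrium with friction}
\label{app:rig}

\subsection{The coefficients and the myopic rule}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
Write $r=\delta+h^2\hat r$. In this proof $\sO(h^l)$ denotes $h^l$ times a function of $h$, the values of $(\mu_j,\sigma_j,w_j)$, and $(\omega,\pi,U,Z)$ which is smooth up to and including $h=0$. These variables range over a compact set, and $(\mu_j,\sigma_j,w_j)$ is Lipschitz in $F$. So such functions are bounded and Lipschitz. Note that no formula in Section~\ref{sec:heur} involves division by $\omega_1$, $\omega_2$ or $w_j$.

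The differences $n_i-\delta$, $d_j-\delta$, $\tilde d_{ij}-\delta$ and $\bar w_j-w_j$ are $\sO(h^2)$. Also $v_j$ and $\tilde v_{ij}$ equal $h\sigma_j+\sO(h^2)$. Treating all coordinates of $\pi$ as free for the moment, we obtain
\[
\lambda_1-\lambda_2=h\hat R\sum_j(\pi_j-\pi_j^M)\sigma_j+\sO(h^2).
\]
After division by $h^2$, \eqref{eq:liquid} is affine in $(\pi_j)_{j\in\cL}$ with matrix $\hat R\Sigma_{\cL\cL}+\sO(h)$. It is therefore uniquely solvable for small $h$. Substituting the solution gives $\sigma_j\cdot(\lambda_1-\lambda_2)=h\Delta_j+\sO(h^2)$ for $j\in\cI$. Since $\tilde d_{2j}-\tilde d_{1j}=\delta k_j+\sO(h^4)$, it follows that
\[
b^{k_j}=\delta k_j+h^2\Delta_j+\sO(h^3).
\]

The excess return
\begin{equation}\label{eq:excess}
m_j+d_j-r=\tfrac12\sum_i\lambda_i\cdot\tilde v_{ij}+d_j\big(1-\cosh(k_j/2)\big)-\tfrac18|v^{k_j}|^2
\end{equation}
does not involve $r$, and it equals $h^2$ times a function of $(z,\pi)$, plus $\sO(h^3)$. Let $\ast$ denote various functions of $(z,\pi)$ alone. Then~\eqref{eq:back} gives, up to $\sO(h^3)$,
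\[
b^{a_j}=\delta a_j+h^2(\hat r+\ast),\qquad b^{x_i}=\delta x_i+h^2\ast,\qquad b^{y_i}=\delta y_i+h^2(\hat r/S_i+\ast).
\]
Now $G=\sum_i\omega_i(x_i+(1-S_i)y_i)+\sum_jw_ja_j+\sO(h^4)$. The processes $\omega$ and $w$ have volatilities $\sO(h)$ and drifts $\sO(h^2)$, and these do not involve $r$. Hence
\[
h^{-2}(b^G-\delta G)=\hat r\Big(\sum_i\omega_i/S_i+\sO(h)\Big)+\ast+\sO(h).
\]
So~\eqref{eq:r} has a unique solution, and $\hat r=\ast+\sO(h)$. This gives the equation for $U$. Finally, $m_j$ and $m_i^P$ are $\sO(h^2)$, which gives the equation for $\zeta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:refl}]
For continuous barriers $l^-<l^+$ there is a unique continuous path of locally finite variation which starts from the projection of $0$ onto $[l_0^-,l_0^+]$, stays between the barriers, increases only at $l^-$ and decreases only at $l^+$; see~\cite{BKR}. This path is $1$-Lipschitz in the barriers for the supremum norm. Indeed, if one such path exceeds another by more than the distance between their barriers, then the first cannot increase and the second cannot decrease.

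The conditions of the lemma say that $\bar L_j$ is this path for
\[
l_j^\pm=\pi_j^M-\eta_j+A_{jj}^{-1}\Big(\pm\delta\epsilon_j-\sum_{j'\ne j}A_{jj'}(\bar\pi_{j'}-\pi_{j'}^M)\Big).
\]
By Standing Assumption~\ref{sa:dom}, the resulting map $\bar\pi\mapsto\eta+\bar L$ is a $\varrho$-contraction for $\sup_{s\le t}|\cdot|_\kappa$, as in~\cite{HR}. This gives existence and uniqueness. The sets $\mathcal N(z)$ are uniformly bounded, so the barriers are Lipschitz in $\zeta$ along the solution. The first estimate in~\eqref{eq:reflip} follows. For the second, take for $\zeta'$ the path $\zeta$ stopped at $s$.
\end{proof}

\subsection{The forward-backward system}

Let $\bH$ be the Hilbert space of progressive processes with $\|\psi\|^2=\E\int_0^\infty e^{-\delta t}|\psi_t|^2\dd t<\infty$. Put $\TV(L)=\E\int_{[0,\infty)}e^{-\delta t}|\rd L_t|$. We use two standard estimates. First, by Hardy's inequality and the It\^o isometry,
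\begin{equation}\label{eq:fwd}
\Big\|\int_0^\cdot\alpha\dd t+\int_0^\cdot\beta\dd B\Big\|\le c\big(\|\alpha\|+\|\beta\|\big).
\end{equation}
Second, if $U$ is bounded and $\rd U=(\delta U+\psi)\dd t+Z\dd B$ with $\psi\in\bH$, then It\^o's formula for $e^{-\delta t}|U|^2$ gives
\begin{equation}\label{eq:bwd}
\E|U_0|^2+\tfrac\delta2\|U\|^2+\|Z\|^2\le\tfrac2\delta\|\psi\|^2 .
\end{equation}

\begin{lemma}\label{lem:scalar}
Let $\Lambda,\epsilon>0$ and let $\psi\in\bH$ be scalar. There are a right-continuous $L\in\bH$, with $L_{0-}=0$ and $\TV(L)<\infty$, and an It\^o process $K$, such that
\[
\rd K=\big(\delta K+\Lambda(L-\psi)\big)\dd t+Z\cdot\rd B,\qquad |K|\le\epsilon,\qquad K\dd L=\epsilon|\rd L| .
\]
Any two such solutions, for targets $\psi$ and $\psi'$, satisfy $\|L-L'\|\le\|\psi-\psi'\|$.
\end{lemma}

\begin{proof}
Minimise $\frac\Lambda2\|L-\psi\|^2+\epsilon\TV(L)$. By strong convexity a minimising sequence converges in $\bH$. Along a subsequence, almost every path converges locally in $L^2(\rd t)$. Lower semicontinuity of the weighted variation and Fatou's lemma show that the limit has a right-continuous adapted version $L$, and that $L$ is a minimiser. Put
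\[
K_t=\Lambda\,\E_t\int_t^\infty e^{-\delta(s-t)}(\psi_s-L_s)\dd s .
\]
This process is continuous and has the required dynamics. Perturbing $L$ by small multiples of $\pm1_{\mathsf A}1_{[t,\infty)}$, with $\mathsf A\in\cF_t$, gives $|K|\le\epsilon$.

Let $\tilde L\in\bH$ satisfy $\tilde L_{0-}=0$ and $\TV(\tilde L)<\infty$. Then $e^{-\delta t}K_t\tilde L_t$ is dominated by an integrable random variable and tends to zero. Integration by parts therefore gives
\begin{equation}\label{eq:ibp}
\Lambda\langle\psi-L,\tilde L\rangle=\E\int_{[0,\infty)}e^{-\delta t}K\dd\tilde L .
\end{equation}
Perturbing $L$ by multiples of itself shows that, for $\tilde L=L$, the left side equals $\epsilon\TV(L)$. Hence $K\dd L=\epsilon|\rd L|$.

For two solutions, $(K-K')\dd(L-L')\ge0$. Subtracting the two identities~\eqref{eq:ibp} with $\tilde L=L-L'$ gives $\|L-L'\|^2\le\langle\psi-\psi',L-L'\rangle$.
\end{proof}

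\begin{proof}[Proof of Proposition~\ref{prop:fbsde}]
We solve a truncated system and then show that the truncation is never active.

Let $\pi^c$ be the coordinatewise projection of $\pi$ onto the box $\{|\pi|_\kappa\le M_0+1\}$, and let $\bar\Gamma$ be the supremum of $|\Gamma|$ over this box. In $\alpha,\beta,f,\Gamma$, replace $\pi$ by $\pi^c$. Also replace $\omega$, $U$ and $Z$ by their projections onto $[0,1]$, the ball of radius $1+\bar\epsilon|\cI|+\bar\Gamma/\delta$, and the unit ball. By Lemma~\ref{lem:structure}, for small $h$ the coefficients are now globally bounded and Lipschitz, uniformly in $h$.

Let $\Lambda$ be the supremum of the operator norms $|A(z)|$. Since $A$ is symmetric and uniformly positive definite, $\vartheta:=\sup_z|I-A(z)/\Lambda|<1$. Add $\Lambda(\pi-\pi^c)$ to the drift of $K$. With $f^K$ the first block of $f$, this drift becomes
\begin{equation}\label{eq:Kdrift}
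\delta K+\Lambda(\pi-\Theta),\qquad \Theta=\pi^c-\Lambda^{-1}\big(\Delta(z,\pi^c)+hf^K\big).
\end{equation}
By a solution of the truncated system we mean one with components in $\bH$, $U$ bounded and $\TV(L)<\infty$.

\medskip
\noindent{\bf Step 1: existence and stability.}
Given $(z,\pi,U,Z)\in\bH$, evaluate $\alpha,\beta,f$ at it, and define a new element as follows.
\begin{itemize}
\item Put $\zeta'=(z_0,\pi_{0-})+h^2\int_0^\cdot\alpha\dd t+h\int_0^\cdot\beta\dd B$.
\item Define $\Theta$ by~\eqref{eq:Kdrift}, with $\Delta$ evaluated at $(z',\pi^c)$. Let $(L_j',K_j')$ be given by Lemma~\ref{lem:scalar} with target $\Theta_j-\eta_j'$. Put $\pi'=\eta'+L'$.
\item Let the other blocks of $U'$ be those of $-\E_t\int_t^\infty e^{-\delta(s-t)}(\Gamma(z',\pi^c)+hf)\dd s$. Let $Z'$ be the volatility of $U'$.
\end{itemize}
The fixed points of this map are the solutions of the truncated system.

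Consider two inputs, possibly with different initial states, and denote differences by $\partial$. Put
\[
N=\|\partial z\|+\|\partial\pi\|+\|\partial U\|+\|\partial Z\|,\qquad N_0=(\E|\partial\zeta_0|^2)^{1/2}.
\]
By~\eqref{eq:fwd}, $\|\partial\zeta'\|\le c(N_0+hN)$. The map $(z,\pi)\mapsto\pi^c-\Lambda^{-1}\Delta(z,\pi^c)$ is Lipschitz in $z$ and $\vartheta$-Lipschitz in $\pi$. So Lemma~\ref{lem:scalar} and~\eqref{eq:bwd} give
\begin{align*}
\|\partial\pi'\|&\le2\|\partial\eta'\|+\|\partial\Theta\|\le\vartheta\|\partial\pi\|+c(N_0+hN),\\
(\E|\partial U_0'|^2)^{1/2}+\|\partial U'\|+\|\partial Z'\|&\le c\big(\|\partial\pi\|+N_0+hN\big).
\end{align*}
Choose $c_1>0$ with $\vartheta+cc_1<1$. For small $h$ the map is then a contraction for the norm $\|\pi\|+c_1(\|z\|+\|U\|+\|Z\|)$. Hence the truncated system has a unique solution.

The same inequalities show that any two solutions satisfy
\begin{equation}\label{eq:stab}
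\E|\partial U_0|^2\le c\,\E|\partial\zeta_0|^2 .
\end{equation}
Their derivation uses only the equations. So~\eqref{eq:stab} also holds for square-integrable random initial states, in any filtration in which $B$ is a Brownian motion.

Let $\cU(z_0,\pi_{0-})=U_0$. By~\eqref{eq:stab}, $\cU$ is Lipschitz. The block $K$ is bounded by $\bar\epsilon|\cI|$ and the rest of $U$ by $(\bar\Gamma+ch)/\delta$, so for small $h$ the truncation of $U$ is inactive. Since $\rd\omega$ is $\omega_1\omega_2$ times an It\^o differential with bounded coefficients, $\omega$ stays in $[0,1]$. It stays in $(0,1)$ if it starts there.

\medskip
\noindent{\bf Step 2: comparison with the myopic rule.}
Put $\bar\pi=\cR(\zeta)=\eta+\bar L$ and $\bar K=-\Delta(z,\bar\pi)/\delta$. Then $|\bar K_j|\le\epsilon_j$. Let $\varepsilon_0$ be the essential supremum of $\sup_t|\pi_t^c-\bar\pi_t|_\kappa$, which is finite. Let $3c_0$ be a positive lower bound for the $A_{jj}$. Put $\varsigma=c_2h^{2/3}$, where $c_2$ is chosen below and $h$ is so small that $\varsigma\le1$ and $h\sup|f|\le c_0\varsigma$. Fix $j$, and define
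\[
Q=\pi_j-\bar\pi_j-\varrho\kappa_j\varepsilon_0=L_j-\bar L_j-\varrho\kappa_j\varepsilon_0 .
\]
We claim that $Q\le3\varsigma$ at all times.

The drift of $K_j$ is
\[
\delta(K_j-\bar K_j)+\Lambda(\pi_j-\pi_j^c)+\big(A(\pi^c-\bar\pi)\big)_j+hf^K_j .
\]
If $Q\ge0$, then $\pi_j\ge\bar\pi_j$ and hence $\pi_j\ge\pi_j^c$. Using $\Lambda\ge A_{jj}$ and Standing Assumption~\ref{sa:dom}, we see that the two middle terms sum to at least $A_{jj}Q$. Therefore
\begin{equation}\label{eq:driftbound}
\text{the drift of }K_j\text{ is at least }\delta(K_j-\bar K_j)+2c_0\varsigma\quad\text{whenever }Q\ge\varsigma .
\end{equation}
Let $\tau=\inf\{t\ge0:Q_t>3\varsigma\}$, and suppose that $\P(\tau<\infty)>0$. On $\{\tau<\infty\}$ we have $Q_{\tau-}\le3\varsigma\le Q_\tau$.

First we show that $K_j(\tau)<\epsilon_j$. Let $\tau'=\inf\{t>\tau:Q_t<\varsigma\}$, which is strictly larger than $\tau$ by right-continuity. By~\eqref{eq:driftbound} and $\bar K_j\le\epsilon_j$, the bounded nonnegative process $e^{-\delta t}(\epsilon_j-K_j)$ has strictly negative drift on $[\tau,\tau')$. By optional stopping it cannot vanish at $\tau$ with positive probability.

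It follows that $L_j$ does not increase at $\tau$ or just after. If $\bar K_j(\tau)>-\epsilon_j$, then $\bar L_j$ does not decrease there either, which contradicts the definition of $\tau$. Hence $\bar K_j(\tau)=-\epsilon_j$.

By~\eqref{eq:reflip} there is a constant $c_3\in(0,1]$, independent of $c_2$, such that
\[
|\bar L_j(t)-\bar L_j(\tau)|\le\varsigma\quad\text{and}\quad\delta\big(\bar K_j(t)+\epsilon_j\big)\le c_0\varsigma
\]
up to the time $\tau_1=\inf\{t>\tau:|\zeta_t-\zeta_\tau|=c_3\varsigma\}$. Let $\tau_2=\inf\{t>\tau:L_j(t)<L_j(\tau)-\varsigma\}$. Both times are strictly larger than $\tau$, and $K_j(\tau_2)=-\epsilon_j$ if $\tau_2<\infty$. On $[\tau,\tau_1\wedge\tau_2)$ we have $Q\ge\varsigma$. On this interval consider the bounded process
\[
J_t=e^{-\delta t}\Big(K_j(t)+\epsilon_j-2\bar\epsilon\,\frac{|\zeta_t-\zeta_\tau|^2}{(c_3\varsigma)^2}\Big).
\]
The drift of $|\zeta_t-\zeta_\tau|^2$ is at most $ch^2$. Together with~\eqref{eq:driftbound}, this shows that the drift of $J$ is at least
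\[
e^{-\delta t}\big(c_0\varsigma-ch^2/\varsigma^2\big),
\]
with $c$ independent of $c_2$. We choose $c_2$ with $c_0c_2^3>c$, so that this drift is strictly positive. But $J_\tau\ge0\ge J_{\tau_1\wedge\tau_2}$, where $J_\infty=0$. This contradicts optional stopping and proves the claim.

The symmetric argument bounds $\bar\pi_j-\pi_j$. Thus $|\pi-\bar\pi|_\kappa\le\varrho\varepsilon_0+ch^{2/3}$ at all times. Since $|\pi^c-\bar\pi|_\kappa\le|\pi-\bar\pi|_\kappa$, we get $\varepsilon_0\le ch^{2/3}/(1-\varrho)$, and then $|\pi-\bar\pi|\le ch^{2/3}$. For small $h$ this implies $\pi^c=\pi$.

\medskip
\noindent{\bf Step 3: the volatility bound.}
Fix $t$, a set $\mathsf A\in\cF_t$ of positive probability, and a deterministic state $\xi$. Under $\P(\cdot\,|\mathsf A)$, compare two solutions driven by $B_{t+\cdot}-B_t$. The first is our solution after time $t$, with initial state $(z_t,\pi_t)$. The second is the solution started from $\xi$. Since $\mathsf A$ is arbitrary, \eqref{eq:stab} gives
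\[
|U_t-\cU(\xi)|\le c\,|(z_t,\pi_t)-\xi|\quad\text{almost surely.}
\]
Letting $\xi$ range over a countable dense set gives $U_t=\cU(z_t,\pi_t)$. By right-continuity this holds for all $t$ simultaneously.

Now compute quadratic variations along partitions of $[s,t]$. As $\cU$ is Lipschitz and $L$ has finite variation,
\[
\int_s^t|Z|^2\dd t'\le c\Big(h^2\int_s^t|\beta|^2\dd t'+\sum_{s<t'\le t}|L_{t'}-L_{t'-}|^2\Big).
\]
Comparing absolutely continuous parts gives $|Z|\le ch$ almost everywhere, and we take a version for which this holds everywhere. For small $h$ the truncation of $Z$ is inactive too. So we have solved~\eqref{eq:system}.
\end{proof}

\subsection{Verification argument}

Call a nonnegative continuous process \emph{regular} if it is of class (D) and tends to zero in $L^1$. The following comparison is in the spirit of~\cite{HHJ2,HHJ3}.

\begin{lemma}\label{lem:comp}
Let $\psi\ge0$ be progressive. Let $N$ be regular, and strictly positive if $\rho\le0$. Let $N'$ be continuous and strictly positive. Suppose that $N+\int\psi N^\rho\dd t$ is a local submartingale and that $N'+\int\psi(N')^\rho\dd t$ is a local supermartingale. Then $N\le N'$.
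\end{lemma}

\begin{proof}
If $\rho\le0$, put $\Psi(v,v')=(v-v')^+$. Then $\Psi(N,N')$ is a local submartingale, by Tanaka's formula.

If $\rho\in(0,1)$, put $\Psi(v,v')=((v^{1/\theta}-v'^{1/\theta})^+)^\theta$. This function is $C^1$ for $v'>0$. It is convex, because it is positively homogeneous and $\Psi(1,\cdot)$ is convex. Also $\Psi_v\ge0\ge\Psi_{v'}$ and $\Psi_vv^\rho+\Psi_{v'}v'^\rho=0$. By It\^o's formula for convex functions, $\Psi(N,N')$ is again a local submartingale.

In both cases $0\le\Psi(N,N')\le N$. Since $N$ is regular, $\Psi(N,N')=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:verif}]
By~\eqref{eq:ansatz}, $g_{\rm EZ}(t,\hat C,\hat V)=\theta n\hat V$. Since $u$ is bounded and $n$ is bounded away from zero, (b) shows that $(1-R)\hat V$ is regular and that $\hat V$ solves~\eqref{eq:sdu}. If $\theta\le1$, it is the unique utility process. If $\theta>1$, any proper solution for $\hat C$ is nowhere zero, so it equals $\hat V$ by Lemma~\ref{lem:comp}.

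\medskip
\noindent{\bf Step 1: the shadow budget.}
For an admissible $(\Phi,C)$ put $\cW=X+\sum_{j\in\cI}\Phi_j\tilde Y_j$. By (a), $\cW\ge0$. By (a), (b) and~\eqref{eq:budget},
\[
\rd\cW=(r\cW-C)\dd t+\sum_j\Phi_j\tilde Y_j\tilde v_j\cdot(\rd B+\lambda\dd t)+\rd T-\rd\mathsf L,
\]
where $\mathsf L$ is nondecreasing and vanishes for $(\hat\Phi,\hat C)$.

Let $\hat\cW$ correspond to $(\hat\Phi,\hat C)$, and put $H=W-\hat\cW$. Let $M=e^{-\int r\,\rd t}\mathcal E(-\int\lambda\cdot\rd B)$. Then $MH+\int M\dd T$ is a local martingale. Also
\[
MW=W_0\,e^{-\int n\,\rd t}\,\mathcal E\Big((1-R)\int u\cdot\rd B\Big)
\]
is regular, and $|H|\le cW$ by (c). So $MH$ is a supermartingale which tends to zero in $L^1$, and $H\ge0$.

Fix $\varepsilon>0$, and put $C^\varepsilon=C+\varepsilon\hat C$ and $\chi'=\varepsilon+(\cW+H)/W$. Then $\chi'\ge\varepsilon$ and $\chi'_{0-}=1+\varepsilon$. The transfers cancel in $\cW+H$, and for some process $\Xi$,
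\[
\rd\chi'=n\big(\chi'-C^\varepsilon/\hat C\big)\dd t+\Xi\cdot\big(\rd B+(R-1)u\dd t\big)-W^{-1}\dd\mathsf L .
\]
Let $\chi$ solve the same linear equation without the last term, with $\chi_0=1+\varepsilon$. Then $\chi$ is continuous and $\chi\ge\chi'\ge\varepsilon$.

\medskip
\noindent{\bf Step 2: a supersolution.}
Put $\bar V=\hat V\chi^{1-R}$ and $\iota=C^\varepsilon/(\chi\hat C)$. Then $g_{\rm EZ}(t,C^\varepsilon,\bar V)=\theta n\iota^{1-S}\bar V$. By It\^o's formula, the drift of $\bar V+\int g_{\rm EZ}(t,C^\varepsilon,\bar V)\dd t$ is
\[
(1-R)\bar V\Big\{n\Big(\frac{\iota^{1-S}-1}{1-S}-(\iota-1)\Big)-\frac R2\,\frac{|\Xi|^2}{\chi^2}\Big\}\le0 .
\]

\medskip
\noindent{\bf Step 3: comparison.}
We show that $V_0^C\le\bar V_0$.

Suppose that $R<1$. Since $C\le C^\varepsilon$, the positive process $\bar V+\int g_{\rm EZ}(t,C,\bar V)\dd t$ is a supermartingale. If $\theta\le1$, use the minimality of $V^C$. If $\theta>1$, apply Lemma~\ref{lem:comp} with $N=(1-R)V^C$, which is regular by~\eqref{eq:sdu}, $N'=(1-R)\bar V$ and $\psi=\theta e^{-\delta t}C^{1-S}$.

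Suppose that $R>1$. We may assume that $V_0^C$ is finite. Apply Lemma~\ref{lem:comp} with $N=(1-R)\bar V$, $N'=(1-R)V^C$ and $\psi=\theta e^{-\delta t}(C^\varepsilon)^{1-S}$. Here $N$ is regular because $N\le\varepsilon^{1-R}(1-R)\hat V$, and the condition on $N'$ holds because $(C^\varepsilon)^{1-S}\le C^{1-S}$.

In all cases $V_0^C\le(1+\varepsilon)^{1-R}\hat V_0$. Let $\varepsilon\downarrow0$.
\end{proof}

\subsection{Existence of equilibrium}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\noindent{\bf Step 1: the initial state.}
For $(\omega,\pi)\in[0,1]\times[-1,1]^\cI$, define initial prices by~\eqref{eq:unknowns}, with $a$ taken from $h^2\cU(F_0,\omega,\pi)$. Compute the wealth share and the portfolio gaps of the endowments at these prices. The endowments are nonnegative and nonzero, so this defines a continuous map into $(0,1)\times[-1,1]^\cI$. Let $(\omega(0),\pi_{0-})$ be a fixed point, which exists by Brouwer's theorem. Take the solution given by Proposition~\ref{prop:fbsde}.

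\medskip
\noindent{\bf Step 2: market clearing.}
The process $G$ is bounded, and $e^{-\delta t}G$ is a local martingale by~\eqref{eq:r}. Hence $G\equiv0$.

Define $Y$ by~\eqref{eq:unknowns}, and put $P=\sum_j\nu_jY_j$, $P_i=\omega_iP$ and $\Phi_{ij}=p_{ij}P_i/Y_j$. Define $\tilde Y,W,n,C$ by~\eqref{eq:ansatz} and~\eqref{eq:unknowns}. Since $\sum_i\omega_ip_{ij}=\bar w_j=\nu_jY_j/P$, the markets for the securities and for cash clear. Since $G=0$, so does the goods market.

\medskip
\noindent{\bf Step 3: the budget equations.}
By~\eqref{eq:back}, $\rd Y_j/Y_j=m_j\dd t+v_j\cdot\rd B$. Moreover,
\[
\sum_i\omega_im_i^P=\sum_j\bar w_jm_j+\frac{D-C_1-C_2}{P}=\sum_j\bar w_jm_j,\qquad v^P=\sum_j\bar w_jv_j .
\]
Thus $\rd P/P=\sum_i\omega_i(m_i^P\dd t+v_i^P\cdot\rd B)$. Together with~\eqref{eq:omega}, this gives $\rd P_i/P_i=m_i^P\dd t+v_i^P\cdot\rd B$, that is,
\begin{equation}\label{eq:paper}
\rd P_i=(rP_i-C_i)\dd t+\sum_j\Phi_{ij}\big(\rd Y_j+(D_j-rY_j)\dd t\big).
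\end{equation}

For $j\in\cI$ put $\Upsilon_j=Y_j/P_1+Y_j/P_2$. Apply It\^o's formula to $\pi_j=[\Phi_{ij}Y_j/P_i]$, use $\rd\Phi_{2j}=-\rd\Phi_{1j}$, and compare with~\eqref{eq:pi}. We obtain
\[
\Upsilon_j\dd\Phi_{1j}+\rd\langle\Upsilon_j,\Phi_{1j}\rangle=\rd L_j .
\]
So $\Phi_{1j}$ has no martingale part, and $\rd\Phi_{1j}=\rd L_j/\Upsilon_j$. By Step 1 this also holds at time zero, with $\Phi_{ij}(0-)=\varphi_{ij}$.

Define $T_i$ as the fees paid. Then~\eqref{eq:paper} shows that $X_i=P_i-\sum_{j\in\cI}\Phi_{ij}Y_j$ satisfies~\eqref{eq:budget}. The liquidation value is at least $P_i(1-\sum_{j\in\cI}|p_{ij}|(\gamma_j-1))$. This is positive for small $h$, because the $p_{ij}$ are bounded. So both strategies are admissible.

\medskip
\noindent{\bf Step 4: optimality.}
We check the hypotheses of Proposition~\ref{prop:verif}. The required bounds, and condition (c), follow from Lemma~\ref{lem:structure} and Proposition~\ref{prop:fbsde}. Condition (a) follows from~\eqref{eq:compl}: when $L_j$ increases, investor 1 buys and investor 2 sells, while $\tilde Y_{1j}=\gamma_jY_j$ and $\tilde Y_{2j}=Y_j/\gamma_j$. The case in which $L_j$ decreases is symmetric.

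By~\eqref{eq:back} and~\eqref{eq:liquid}, $\log\tilde Y_{ij}$ and $\log W_i$ have drifts $\ell_{ij}$ and $\ell_i^W$. This gives the first two equations in (b). Finally, $\hat V_i$ is a constant multiple of $e^{-\delta\theta_it}\exp((1-R_i)(\log W_i-S_iy_i))$. By~\eqref{eq:back},
\[
\rd(\log W_i-S_iy_i)=-\Big(\frac{n_i-\delta}{1-S_i}+\frac{1-R_i}2|u_i|^2\Big)\rd t+u_i\cdot\rd B,
\]
and the third equation in (b) follows.
\end{proof}

\section{Proofs for small fundamental risk}
\label{app:small}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
(a) We have $U_t=-\E_t\int_t^\infty e^{-\delta(s-t)}(\Gamma(z_s,\pi_s)+hf_s)\dd s$. By Proposition~\ref{prop:fbsde} and~\eqref{eq:reflip},
\[
\E_t|\Gamma(z_s,\pi_s)-\Gamma(z_t,\pi_t)|\le ch^{2/3}+c\,\E_t\sup_{t\le t'\le s}|\zeta_{t'}-\zeta_t|\le ch^{2/3}+ch(1+s-t).
\]
Hence $|\delta U_t+\Gamma(z_t,\pi_t)|\le ch^{2/3}$, and by right-continuity this holds for all $t$ simultaneously. The first block gives (a), in view of~\eqref{eq:compl}.

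(b) By the estimate just proved, all the drifts in~\eqref{eq:back} are $\sO(h^{8/3})$. From the proof of Lemma~\ref{lem:structure},
\[
p_{ij}=p_{ij}^0+\sO(h),\qquad v_i^P,\,s_i,\,u_i=hs_i^0+\sO(h^2),\qquad \lambda_i=hR_is_i^0+\sO(h^2).
\]
The formula for $e_j$ now follows from~\eqref{eq:excess}. In the rest of this part, equalities hold up to $\sO(h^{8/3})$. The equation for $a_j$ gives $m_j=h^2\mu_j$, which is the formula for $D_j/Y_j$. The equations for $y_i$ and $x_i$ give
\[
n_i-\delta=\frac{S_i-1}{S_i}\Big(r-\delta+\frac{h^2R_i}2|s_i^0|^2\Big),\qquad m_i^P=r-n_i+h^2R_i|s_i^0|^2 .
\]
Hence $S_im_i^P=r-\delta+\frac12h^2(1+S_i)R_i|s_i^0|^2$. Also $\sum_i\omega_im_i^P=\sum_j\bar w_jm_j=h^2\mu_D$. Comparing with~\eqref{eq:r0} gives $r=\delta+h^2r^0$ and $m_i^P=h^2g_i^0$. The formula for $n_i$ follows.

(c) Let $\alpha^0(z,\pi)$ and $\beta^0(z,\pi)$ be the coefficients obtained from the substitution~\eqref{eq:replace}. They are bounded and Lipschitz for bounded $\pi$. By~\eqref{eq:reflip}, the equation
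\[
\rd\zeta^0=h^2\alpha^0(z^0,\cR(\zeta^0))\dd t+h\beta^0(z^0,\cR(\zeta^0))\dd B
\]
has a unique strong solution, and $\pi^0=\cR(\zeta^0)$. By the proof of (b) and Proposition~\ref{prop:fbsde}, $\zeta$ satisfies the same equation with errors $\sO(h^{2/3})$ in $\alpha^0$ and $\beta^0$. Put $\phi(t)=\E\sup_{s\le t}|\zeta_s-\zeta_s^0|^2$. For $t\le T/h^2$, Doob's inequality and~\eqref{eq:reflip} give
\[
\phi(t)\le c(1+T)h^2\int_0^t\big(\phi(s)+h^{4/3}\big)\dd s .
\]
By Gronwall's lemma, $\phi(T/h^2)\le c_Th^{4/3}$. The claim follows from~\eqref{eq:reflip} and $|\pi-\cR(\zeta)|\le ch^{2/3}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:capm}]
Put $\Omega=\sum_j(\pi_j-\pi_j^M)\sigma_j$, with $\pi$ extended as in Section~\ref{sec:small}. Then $\hat R\,\sigma_j\cdot\Omega=\Delta_j$ for all $j$, and $\hat R|\Omega|^2=\Delta\cdot A^{-1}\Delta$. Moreover,
\[
R_1s_1^0=\bar R\sigma_D+\omega_2R_1\Omega,\qquad R_2s_2^0=\bar R\sigma_D-\omega_1R_2\Omega .
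\]
Substituting in the formula for $e_j$ gives~\eqref{eq:capm}. The same identities give $\sum_i\omega_iR_i|s_i^0|^2=\bar R|\sigma_D|^2+\Pi$, so~\eqref{eq:rate} follows from~\eqref{eq:r0}. Finally, $(C_1+C_2)/(W_1+W_2)=\sum_i\omega_in_i+\sO(h^4)$, which gives~\eqref{eq:cons}.
\end{proof}

\end{document}
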